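\documentclass[]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\calH{\mathcal{H}}
\newcommand\calF{\mathcal{F}}
\newcommand\calG{\mathcal{G}}
\newcommand\calR{\mathcal{R}}
\newcommand\calT{\mathcal{T}}
\newcommand\hH{\hat{\mathcal{H}}}
\newcommand\VV{\mathfrak{V}}
\newcommand\hVV{\hat{\mathfrak{V}}}
\DeclareMathOperator{\width}{width}

\begin{document}

\begin{frontmatter}

\title{Learning domains of bounded intersection width\\ and their Horn envelopes from queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A propositional domain has \emph{width} at most $w$ if, among any $w+1$ of its models, some two or more intersect in a model. Width at most one characterizes Horn domains, and a disjunction of $k$ Horn formulas has width at most $k$. We prove that, for every fixed $w$, CNFs of width at most $w$ are exactly learnable in polynomial time from membership and equivalence queries. This yields a polynomial-time algorithm that strongly approximates the Horn envelope of such a domain from membership and implication queries, even when the envelope has exponentially many implications. Under a standard cryptographic assumption, implication queries alone cannot do this already for width two.
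\end{abstract}

\end{frontmatter}

\section{Introduction}

Horn formulas are among the few expressive classes of CNFs that are known to be learnable in polynomial time from membership and equivalence queries. The algorithm of Angluin, Frazier, and Pitt \cite{afp} rests on a semantic property of these formulas: the intersection of two models is again a model.

The domains studied in formal concept analysis seldom have this property. One therefore asks for the \emph{Horn envelope} of a domain, the strongest Horn theory that holds in it. Attribute exploration \cite{gw} obtains the envelope by asking an expert whether implications are valid, but it may need exponentially many questions. Borchmann, Hanika, and Obiedkov \cite{bho} showed that the same kind of question suffices to approximate the closure operator of the envelope in time polynomial in the size of the envelope.

However, a simple domain can have a huge envelope. Suppose that two experts hold conflicting Horn theories, and that an object is considered possible if either of them accepts it. This domain has a short description, but its envelope can have both exponentially many implications and exponentially many characteristic models. Neither method then comes with a useful bound. Such disjunctions are familiar in knowledge compilation \cite{eim}, and learning from experts with conflicting views is one of the directions proposed in \cite{bho}.

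One could try to learn the domain itself. For CNFs with two positive literals per clause, this is already as hard as learning arbitrary CNFs \cite{afp}. Blum et al.\ \cite{blum} prove the same for learning the envelope from membership and equivalence queries about the domain. Their algorithm is polynomial when the envelope is small and adds only polynomially many models. Frazier et al.\ \cite{fgmp} consider a teacher who reports whether several Horn formulas all accept, all reject, or disagree, and show that learning from this teacher is in general as hard as learning DNF. There are positive results for other classes, such as functions with both a small CNF and a small DNF \cite{bshouty} and multivalued dependency formulas \cite{ho}. We know of no earlier polynomial-time algorithm even for a disjunction of two Horn formulas.

In this work we extend the theorem of \cite{afp} to a hierarchy that starts with the Horn domains and exhausts all domains. Its $w$th level consists of the domains in which, among any $w+1$ models, some two or more intersect in a model. We show that a domain on this level with $n$ variables and a CNF of $m$ clauses is exactly learnable in time $(mn)^{O(w)}$. This covers the disjunction, the majority, and every other monotone combination of a fixed number of Horn formulas, although the learner only sees the combined verdict. The closure operator of the envelope can be evaluated exactly from the result. If the implication queries of \cite{bho} take the place of equivalence queries, we obtain a strong approximation of the envelope, under any distribution, in time independent of the size of the envelope.

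Section~\ref{sec:prelim} introduces the width. The exact algorithm is presented in Section~\ref{sec:exact}. Section~\ref{sec:pac} contains the probably approximately correct (PAC) algorithms, including one with exponent $O(\log w)$ for clauses with two positive literals. In Section~\ref{sec:lower}, we show that exponent $\Omega(\log w)$ is unavoidable for our hypotheses and that, assuming local pseudorandom generators, membership queries cannot be dropped.

\section{Preliminaries}
\label{sec:prelim}

Let $\Phi$ be a set of $n\geq 2$ variables and $\Phi_\bot=\Phi\cup\{\bot\}$. An \emph{assignment} is a subset of $\Phi$, so it never contains $\bot$. A \emph{domain} is a set $\VV\subseteq 2^\Phi$, whose elements are its \emph{models}.

A \emph{clause} is a pair $(A,B)$ of disjoint subsets of $\Phi$, read as $\bigwedge A\to\bigvee B$. An assignment $X$ \emph{covers} this clause if $A\subseteq X$, and \emph{violates} it if, in addition, $B\cap X=\varnothing$. We will repeatedly use the following observation:
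\begin{equation}\label{eq:cover}
\text{if $Y$ violates a clause that $X$ covers, then $Y\cap X$ violates it.}
\end{equation}
The \emph{size} of $\VV$ is the least number of clauses in a CNF whose set of models is $\VV$. A clause with $|B|\leq 1$ is a \emph{Horn clause}. We write it as $A\to b$, where $b=\bot$ if $B=\varnothing$. A \emph{Horn formula} is a conjunction of Horn clauses, and an \emph{implication} $A\to C$, where $C\subseteq\Phi_\bot$, is the conjunction of the clauses $A\to b$ for $b\in C\setminus A$. A domain is defined by a Horn formula if and only if it is closed under intersection.

For a Horn formula $\calH$, the \emph{closure} $\calH(X)$ is the least model of $\calH$ containing $X$, or $\Phi_\bot$ if there is none. It is computable in polynomial time. A \emph{Horn envelope} $\hH$ of $\VV$ is a Horn formula whose models form the closure $\hVV$ of $\VV$ under intersection. Thus, $\hH(X)$ is the intersection of the models of $\VV$ containing $X$, or $\Phi_\bot$ if there are none. An operator $\calT$ is an \emph{$\varepsilon$-strong approximation} of $\hH$ under a distribution $D$ if
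\[\Pr_{X\sim D}[\calT(X)\neq\hH(X)]\leq\varepsilon.\]
For uniform $D$, this is the error measure used in \cite{bho}.

Our hypotheses are disjunctions $\calT=\calH_1\lor\dots\lor\calH_L$ of Horn formulas. We put
\begin{equation}\label{eq:closure}
\calT(X)=\calH_1(X)\cap\dots\cap\calH_L(X).
\end{equation}
If $\calT$ defines $\VV$, then $\calT(X)=\hH(X)$ for all $X$. The operator (\ref{eq:closure}) can also be written as a single Horn formula with auxiliary variables. Take variables $a_\ell$ for $a\in\Phi_\bot$ and $\ell\leq L$, write $\calH_\ell$ in the variables with index $\ell$, and add $a\to a_\ell$ and $\bot_\ell\to a_\ell$ for $a\in\Phi$, as well as $\{a_1,\dots,a_L\}\to a$ for $a\in\Phi_\bot$.

We use three kinds of query, all answered relative to $\VV$. A \emph{membership query} asks whether $X\in\VV$. An \emph{equivalence query} asks whether a hypothesis defines $\VV$. If not, it returns a model that the hypothesis rejects (a \emph{positive counterexample}) or a non-model that it accepts (a \emph{negative counterexample}). An \emph{implication query} asks whether all models satisfy $A\to C$ and, if not, returns one that does not.

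Call a set of models \emph{scattered} if no intersection of two or more of its elements belongs to $\VV$. The \emph{intersection width}, or simply the \emph{width}, of $\VV$ is the largest cardinality of a scattered set. We denote it by $\width(\VV)$; it should not be confused with the length of clauses. Only the empty domain has width zero, and $\width(\VV)\leq1$ if and only if $\VV$ is Horn. By the pigeonhole principle, a union of $k$ Horn domains has width at most $k$. The converse fails badly, as we will see in Section~\ref{sec:size}.

Width two already allows large envelopes. Take variables $o$ and $x_j,y_j,h_j$ for $1\leq j\leq r$. Let $\calH$ consist of $h_r\to\bot$ and the clauses
\[\{x_j,y_j\}\to\bot,\qquad \{h_{j-1},x_j\}\to h_j,\qquad \{h_{j-1},y_j\}\to h_j,\]
with $h_0$ omitted. The domain defined by $\calH\lor o$ has width two and size at most $3r+1$. A set consisting of one variable from each pair $\{x_j,y_j\}$ implies $o$, so it is not in $\hVV$. Each of its proper subsets $X$ equals $\calH(X)\cap(X\cup\{o\})$ and is in $\hVV$. Hence all these $2^r$ sets occur as premises in every envelope. Moreover, none of the $2^{r-1}$ analogous sets for the first $r-1$ pairs implies $o$, and no model witnesses this for two of them. Hence any set of models with the same envelope is exponentially large as well.

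\section{Learning Domains of Bounded Width with Equivalence and Membership Queries}
\label{sec:exact}

The algorithm of \cite{afp} keeps a list of non-models. Given a negative counterexample $X$, it replaces the first member $Y$ such that $Y\not\subseteq X$ and $Y\cap X\notin\VV$ by $Y\cap X$. If there is no such member, it appends $X$. Each member $Y$ contributes the clauses $Y\to b$ to the hypothesis, and positive counterexamples remove the invalid ones. The list stays short because no target clause is covered by one member and violated by a later one.

Two things go wrong if $\VV$ is not Horn. First, all the clauses $Y\to b$ may be invalid. Second, $Y\cap X$ may violate a clause that both $Y$ and $X$ satisfy, which destroys the invariant of the list. We deal with these problems in turn.

\subsection{Reducing the Width}

A \emph{cube} is a set of the form $Q=\{X\mid U\subseteq X\subseteq U'\}$. It is closed under intersection and is defined by unit clauses. For $b\in\Phi_\bot$, let
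\[Q[Y,b]=\{X\in Q\mid Y\subseteq X,\ b\notin X\}\]
be the cube of those elements of $Q$ that violate $Y\to b$. We will keep an invalid clause $Y\to b$ if its exceptions $\VV\cap Q[Y,b]$ have smaller width, and learn the exceptions recursively.\footnote{To our recollection, the idea of learning separately on cubes in which some Horn clause fails occurs in the treatment of two Horn sentences in \cite{fgmp}. The teacher there reveals whether both sentences hold, which our oracle does not.}

Fix a CNF $\calF$ for $\VV$ with at most $m$ clauses. For each cube $Q$, obtain $\calF_Q$ from $\calF$ by shrinking the set $B$ of every clause $(A,B)$ to a minimal subset for which the clause still holds throughout $\VV\cap Q$. An element of $Q$ is then in $\VV$ if and only if it violates no clause of $\calF_Q$. These formulas are used only in the analysis.

\begin{lemma}\label{lem:width}
Let $\width(\VV\cap Q)\leq j$, where $j\geq1$, and let $Y$ cover $(A,B)\in\calF_Q$. If $B=\varnothing$, then $\VV\cap Q[Y,\bot]=\varnothing$. If $b\in B$, then $\width(\VV\cap Q[Y,b])\leq j-1$.
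\end{lemma}

\begin{proof}
The first claim is immediate. Let $b\in B$. By the minimality of $B$, there is $P\in\VV\cap Q$ with $A\subseteq P$ and $P\cap B=\{b\}$. Let $S$ be a scattered subset of $\VV\cap Q[Y,b]$. Its elements contain $A$ and omit $b$. Therefore, $P\notin S$, and the intersection of $P$ with one or more elements of $S$ violates $(A,B)$. Hence $S\cup\{P\}$ is scattered, and $|S|+1\leq j$.
\end{proof}

\subsection{Refining Negative Counterexamples}

We restore the invariant of the list by reordering it. Algorithm~\ref{algo:refine} moves the new member forward, past all earlier members that are not subsets of the counterexample. The earlier members that are subsets of it go to the front.

\begin{algorithm}
\caption{\textsc{Refine}($L$, $X$)}
\label{algo:refine}
\begin{algorithmic}[1]
\REQUIRE A list $L=(Y_1,\dots,Y_r)$, an assignment $X\notin\VV$, and a membership oracle.
\ENSURE The new member $Z$ of the updated list $L$.
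\IF{some $i$ satisfies $Y_i\not\subseteq X$ and $Y_i\cap X\notin\VV$}
  \STATE take the least such $i$ and put $Z:=Y_i\cap X$
\ELSE
  \STATE $i:=r+1$; $Z:=X$
\ENDIF
\STATE $L^{\mathrm{in}}:=$ the sublist of all $Y_h$ with $h<i$ and $Y_h\subseteq X$
\STATE $L^{\mathrm{out}}:=$ the sublist of all $Y_h$ with $h<i$ and $Y_h\not\subseteq X$
\STATE $L:=(L^{\mathrm{in}},\,Z,\,L^{\mathrm{out}},\,Y_{i+1},\dots,Y_r)$
\RETURN $Z$
\end{algorithmic}
\end{algorithm}

Call a list \emph{regular} for $Q$ if its members lie in $Q\setminus\VV$ and no clause of $\calF_Q$ is covered by one member and violated by a later one. Every member of a regular list violates some clause of $\calF_Q$, and no two violate the same clause. A regular list therefore has at most $m$ members.

\begin{lemma}\label{lem:refine}
Let $L$ be regular for $Q$, and let $X\in Q\setminus\VV$ satisfy the following condition:
\begin{equation}\label{eq:full}
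\text{if a member $Y\subseteq X$ of $L$ covers $(A,B)\in\calF_Q$, then $\varnothing\neq B\subseteq X$.}
\end{equation}
Then $L$ is regular for $Q$ after the call \textsc{Refine}$(L,X)$.
\end{lemma}

\begin{proof}
Clearly, $Z\in Q\setminus\VV$. We only need to examine pairs of members that involve $Z$ or whose order has changed. There are three cases.

\emph{The earlier member is $Y_h\in L^{\mathrm{in}}$, and the later one is $Z$.} Suppose that $Y_h$ covers a clause $(A,B)$ violated by $Z$. By (\ref{eq:full}), $\varnothing\neq B\subseteq X$. Hence $Z\neq X$, and so $Z=Y_i\cap X$. From $B\subseteq X$ and $B\cap Z=\varnothing$, we get $B\cap Y_i=\varnothing$. Since $A\subseteq Z\subseteq Y_i$, the old member $Y_i$ violates $(A,B)$. As $h<i$, this contradicts the regularity of the old list.

\emph{The earlier member is $Z$ or lies in $L^{\mathrm{in}}$, and the later one is $Y_h\in L^{\mathrm{out}}$.} The earlier member is a subset of $X$. If it covers a clause violated by $Y_h$, then so does $X$, and $Y_h\cap X\notin\VV$ by (\ref{eq:cover}). Since $Y_h\not\subseteq X$ and $h<i$, this contradicts the choice of $i$.

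\emph{The earlier member is $Z$, and the later one is $Y_h$ with $h>i$.} Every clause covered by $Z$ is covered by $Y_i$, and hence is not violated by $Y_h$.
\end{proof}

\subsection{The Learning Algorithm}

Algorithm~\ref{algo:learn} maintains a rooted tree. Every node $v$ has a \emph{level} $j_v$, a cube $Q_v$, and a list $L_v$, which is initially empty. The root has level $w$ and cube $2^\Phi$. A child of $v$ is labelled by a Horn clause $Y\to b$ and has level $j_v-1$ and cube $Q_v[Y,b]$.

For a node $v$ of positive level, let $\calH_v$ consist of the unit clauses defining $Q_v$ and the labels of the current children of $v$. Its models are the elements of $Q_v$ that lie in the cube of no child. The hypothesis is
\[\calT=\bigvee_{v\colon j_v\geq1}\calH_v.\]
To \emph{discard} a node is to remove it together with its subtree.

\begin{algorithm}
\caption{\textsc{LearnDomain}($m$, $w$)}
\label{algo:learn}
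\begin{algorithmic}[1]
\REQUIRE Integers $m,w\geq1$; equivalence and membership oracles for $\VV$.
\ENSURE A disjunction of Horn formulas defining $\VV$, or failure.
\STATE create the root
\WHILE{the equivalence query for $\calT$ returns a counterexample $X$}
  \IF[negative counterexample]{$X\models\calH_v$ for some $v$ with $j_v\geq1$}
    \STATE choose one such $v$ and put $Z:=\textsc{Refine}(L_v,X)$
    \IF{$L_v$ has more than $m$ members}
      \STATE discard $v$
    \ELSE
      \STATE give $v$ a new child labelled $Z\to b$ for each $b\in\Phi_\bot\setminus Z$
    \ENDIF
  \ELSE[positive counterexample]
    \STATE discard a node of level $0$ whose cube contains $X$\label{line:leaf}
  \ENDIF
  \IF{the root has been discarded}
    \RETURN failure
  \ENDIF
\ENDWHILE
\RETURN $\calT$
\end{algorithmic}
\end{algorithm}

The node required in line~\ref{line:leaf} exists. Indeed, $X$ lies in the cube of the root, and, whenever $X\in Q_v$ and $X\not\models\calH_v$, it lies in the cube of a child of $v$.

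\begin{theorem}\label{thm:exact}
Let $\beta=m(n+1)^2$. For any domain $\VV$, Algorithm~\ref{algo:learn} stops after at most $3\beta^w$ equivalence queries and $3m\beta^w$ membership queries, in time polynomial in $\beta^w$. If $\VV$ has size at most $m$ and width at most $w$, the algorithm returns a disjunction $\calT$ of Horn formulas that defines $\VV$. In particular, $\calT(X)=\hH(X)$ for all $X\subseteq\Phi$.
\end{theorem}

\begin{proof}
Each call of \textsc{Refine} at a node $v$ adds a member to $L_v$ or replaces a member by a proper subset. It thus increases $\sum_{Y\in L_v}(n+1-|Y|)$. This sum is at most $m(n+1)$ as long as $L_v$ has at most $m$ members. Each call creates at most $n+1$ children, so $v$ receives at most $\beta$ children during the whole run. The total number of nodes ever created is therefore at most $1+\beta+\dots+\beta^w\leq\frac43\beta^w$. Every iteration creates or removes a node, so there are at most $\frac83\beta^w$ iterations. An iteration asks at most $m$ membership queries and takes time polynomial in $\beta^w$. This proves the first claim.

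Now let $\VV$ have size at most $m$ and width at most $w$. Call a node $v$ \emph{sound} if $\width(\VV\cap Q_v)\leq j_v$. We show by induction on the number of iterations that the list of every sound node $v$ is regular for $Q_v$ and that no sound node is ever chosen to be discarded. (A sound node may still disappear with an ancestor.) Empty lists are regular, which takes care of newly created nodes.

A node discarded in line~\ref{line:leaf} has level $0$ and a model in its cube, so it is not sound. Iterations that refine the list of an unsound node change no other list and discard at most that node. It remains to consider a negative counterexample $X$ processed at a sound node $v$. Then $X\in Q_v\setminus\VV$, and $X$ satisfies the labels of all current children of $v$.

We verify (\ref{eq:full}). Let a member $Y\subseteq X$ of $L_v$ cover $(A,B)\in\calF_{Q_v}$. When $Y$ entered $L_v$, a child labelled $Y\to b$ was created for every $b\in\Phi_\bot\setminus Y$. By the induction hypothesis, the sound ones among these children are still present. If $B$ were empty, the child labelled $Y\to\bot$ would be sound by Lemma~\ref{lem:width}, and $X$ would violate its label. Hence $B\neq\varnothing$. Let $b\in B$. If $b\in Y$, then $b\in X$. Otherwise, the child labelled $Y\to b$ is sound by Lemma~\ref{lem:width}, so $X$ satisfies this label, and again $b\in X$.

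By Lemma~\ref{lem:refine}, $L_v$ remains regular. It thus has at most $m$ members, and $v$ is not discarded. This completes the induction. Since the root is sound, the algorithm does not fail, and so it stops with a positive answer to an equivalence query.
\end{proof}

The parameters need not be known. We can run the algorithm for all pairs $(m',w')$, where $m'$ is a power of two, in increasing order of $(m'(n+1)^2)^{w'}$, until a run succeeds. A successful run is always correct. Success occurs before this quantity exceeds $C=(2m(n+1)^2)^w$, and hence after $O(\log^2C)$ runs. The total time is $(mn)^{O(w)}$.

\begin{corollary}\label{cor:experts}
A disjunction of $k$ Horn formulas with at most $s$ clauses each is exactly learnable from membership and equivalence queries in time $(s^kn)^{O(k)}$. For fixed $k$, every monotone Boolean function of $k$ such formulas is exactly learnable in time polynomial in $s$ and $n$.
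\end{corollary}

\begin{proof}
The disjunction has width at most $k$ and, by distributivity, size at most $s^k$. A monotone function of the $k$ formulas is a disjunction of at most $2^k$ conjunctions of them. Each conjunction is Horn, so the width is at most $2^k$. The function is also a conjunction of at most $2^k$ disjunctions of the formulas, so its size is at most $2^ks^k$.
\end{proof}

\section{Learning without Equivalence Queries}
\label{sec:pac}

As pointed out in \cite{bho}, an expert can hardly be expected to supply negative counterexamples, since these describe nothing that exists in the domain. In this section, the learner finds them itself.

\subsection{Strong Approximations}

We replace equivalence queries by sampling, as in \cite{angluin} and \cite{bho}. Algorithm~\ref{algo:check} turns any premise with a wrong closure into a counterexample relative to $\VV$.

\begin{algorithm}
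\caption{\textsc{CheckClosure}($\calT$, $X$)}
\label{algo:check}
\begin{algorithmic}[1]
\REQUIRE A hypothesis $\calT=\bigvee_v\calH_v$, a set $X\subseteq\Phi$, and membership and implication oracles for $\VV$.
\ENSURE A counterexample to $\calT$ relative to $\VV$, or \TRUE.
\FORALL{$v$ with $\calH_v(X)\neq\Phi_\bot$}
  \IF{$\calH_v(X)\notin\VV$}
    \RETURN $\calH_v(X)$
  \ENDIF
\ENDFOR
\IF{the implication query $X\to\calT(X)$ returns a model $P$}
  \RETURN $P$
\ENDIF
\RETURN \TRUE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strong}
Let $\VV$ have size at most $m$ and width at most $w$, and let $D$ be any distribution on $2^\Phi$. Given membership and implication oracles for $\VV$, samples from $D$, and $0<\varepsilon,\delta<1$, one can compute a disjunction $\calT$ of Horn formulas that, with probability at least $1-\delta$, is an $\varepsilon$-strong approximation of $\hH$ under $D$. The running time is polynomial in $(mn)^w$, $1/\varepsilon$, and $\log(1/\delta)$.
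\end{theorem}

\begin{proof}
A set $\calH_v(X)$ returned by Algorithm~\ref{algo:check} satisfies $\calH_v$ and is not in $\VV$, so it is a negative counterexample. A returned model $P$ contains $X$ but not $\calT(X)$. It satisfies no $\calH_v$, since otherwise $\calT(X)\subseteq\calH_v(X)\subseteq P$. It is thus a positive counterexample.

Suppose that the answer is \textbf{true}. Then every $\calH_v(X)$ is either $\Phi_\bot$ or a model of $\VV$ containing $X$, so $\hH(X)\subseteq\calT(X)$. Since $X\to\calT(X)$ is valid, also $\calT(X)\subseteq\hH(X)$.

Run the exact learner and answer its $i$th equivalence query, counted over all runs, by applying Algorithm~\ref{algo:check} to $\lceil(i+\ln(1/\delta))/\varepsilon\rceil$ fresh samples. Pass on a counterexample if one is found, and output $\calT$ otherwise. All counterexamples are genuine, so the time bound follows from Theorem~\ref{thm:exact}. A hypothesis that is not an $\varepsilon$-strong approximation passes the $i$th test with probability at most $\delta e^{-i}$. These probabilities sum to less than $\delta$.
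\end{proof}

A domain of large width may still have a small envelope, in which case the algorithm of \cite{bho} applies. The two algorithms can be run in parallel.

\subsection{Clauses with Two Positive Literals}

For CNFs with at most two positive literals per clause, the width can be halved at each level. This gives a quasipolynomial PAC algorithm for the domain even when its width is polynomial in $n$. The halving resembles the clique versus independent set protocol of Yannakakis \cite{yannakakis}, and the recursion with failure follows Ehrenfeucht and Haussler \cite{eh}.

\begin{theorem}\label{thm:two}
Let $\VV$ have width at most $w$ and be defined by at most $m$ clauses with at most two positive literals each. Given $m$, $w$, a membership oracle, and $S\subseteq2^\Phi$, one can find a disjunction of at most $2(m(n+1))^{\lfloor\log_2w\rfloor}$ Horn formulas that agrees with $\VV$ on $S$, in time polynomial in $|S|$ and $(mn)^{1+\log w}$. Consequently, $\VV$ is PAC learnable with membership queries, under any distribution, in time polynomial in $(mn)^{1+\log w}$, $1/\varepsilon$, and $\log(1/\delta)$.
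\end{theorem}

\begin{proof}
Let $\width(\VV\cap Q)<2^j$, where $j\geq1$, and let $(A,B)$ be one of the $m$ clauses. We claim that there is $b\in B\cup\{\bot\}$ such that
\begin{equation}\label{eq:half}
\width(\VV\cap Q[A,b])<2^{j-1}.
\end{equation}
If the clause is a Horn clause $A\to b$, this set is empty. If $B=\{b,b'\}$, take scattered subsets of $\VV\cap Q[A,b]$ and $\VV\cap Q[A,b']$. They are disjoint, and any intersection involving elements of both violates $(A,B)$. Their union is thus scattered, so the two widths sum to less than $2^j$. This proves the claim.

We define a procedure $\textsc{Fit}(S,Q,j)$ for $S\subseteq Q$. For $j=0$, it returns the empty disjunction if $S\cap\VV=\varnothing$ and fails otherwise. For $j\geq1$, let $\calG$ initially consist of the unit clauses defining $Q$. While $S$ contains a non-model, perform the following round, and fail if more than $m$ rounds are needed.
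\begin{enumerate}
\item Take $Y\in S\setminus\VV$. As long as some $X\in S$ satisfies $Y\not\subseteq X$ and $Y\cap X\notin\VV$, replace $Y$ by $Y\cap X$.
\item For each $b\in\Phi_\bot\setminus Y$, call $\textsc{Fit}(S\cap Q[Y,b],Q[Y,b],j-1)$. If the call succeeds, add $\calG\land\calH$ to the output for every formula $\calH$ it returns. In that case, also add $Y\to b$ to $\calG$ afterwards and remove $Q[Y,b]$ from $S$.
\end{enumerate}
Finally, add $\calG$ to the output.

All output formulas have their models in $Q$, and the current $S$ always consists of those elements of the original $S$ that satisfy $\calG$. An element removed after some call is therefore rejected by all formulas that do not come from this call. By induction, it is classified correctly by those that do. An element that is never removed is a model and satisfies the final $\calG$. Hence every successful call agrees with $\VV$ on $S$.

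Next, we show by induction on $j$ that the call succeeds if $\width(\VV\cap Q)<2^j$. This is clear for $j=0$. For $j\geq1$, the set $Y$ obtained in step 1 violates some clause $(A,B)$. By (\ref{eq:cover}), every $X\in S$ that contains $A$ contains $Y$. The element $b$ from (\ref{eq:half}) is not in $Y$, and its recursive call succeeds, since $Q[Y,b]\subseteq Q[A,b]$. From then on, all elements of $S$ satisfy $A\to b$, and so do their intersections. No later $Y$ can violate $(A,B)$, so $m$ rounds suffice.

Each call makes at most $m(n+1)$ recursive calls and contributes one formula of its own if $j\geq1$. The output thus has at most $2(m(n+1))^{j-1}$ formulas, each with $O(jmn)$ clauses. Taking $Q=2^\Phi$ and $j=\lfloor\log_2w\rfloor+1$ proves the first statement. The output is described by $\lambda=(mn)^{O(1+\log w)}$ bits, whatever the size of $S$. By Occam's razor \cite{behw}, agreement on $O((\lambda+\log(1/\delta))/\varepsilon)$ random examples ensures error at most $\varepsilon$ with probability at least $1-\delta$.
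\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{The Number of Horn Formulas}
\label{sec:size}

With $S=2^\Phi$, Theorem~\ref{thm:two} shows that each of the domains it covers is a union of $(mn)^{O(\log w)}$ Horn domains. This is optimal up to the constant in the exponent. In particular, no exact learner that outputs a disjunction of Horn formulas can have an exponent independent of $w$.

We use a special case of a theorem of Frankl and R\"odl \cite{fr}. There is $\gamma>0$ such that, for all sufficiently large $t$ divisible by $8$, a subset of $\{-1,1\}^t$ in which no two vectors differ in exactly $3t/4$ coordinates has at most $2^{(1-\gamma)t}$ elements.

\begin{theorem}\label{thm:size}
For every $K\geq1$, there are domains of width at most $3^K$, with arbitrarily large $n$ and defined by $m$ clauses with at most two positive literals each, that are not unions of fewer than $(mn)^{\gamma K/6}$ Horn domains.
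\end{theorem}

\begin{proof}
Take $t$ as above with $N=2^t\geq2K$. Join two vectors of $\{-1,1\}^t$ by an edge if they differ in exactly $3t/4$ coordinates. Use the vertices and edges of this graph as variables. Take the clauses $\{u,v\}\to\bot$ for distinct vertices $u,v$, and the clauses $u\to e$, $v\to e$, and $e\to u\lor v$ for every edge $e=uv$. The models are $\varnothing$ and the \emph{stars}, each consisting of a vertex and all its edges. The intersection of two models fails to be a model precisely when they are stars of adjacent vertices. Let $\VV$ be defined by $K$ copies of this CNF on disjoint variables. Then $n\leq KN^2$ and $m\leq2KN^2$, so $mn\leq N^6$.

We bound the width by Lov\'asz's method \cite{lovasz}. Assign to the star of $u$ the unit vector $(\sqrt{2/(3t)}\,u,\,1/\sqrt3)\in\mathbb{R}^{t+1}$, and assign any one of these vectors to $\varnothing$. Adjacent vertices have inner product $-t/2$, so their stars receive orthogonal vectors. Assign to a model of $\VV$ the tensor product of its $K$ vectors. Two elements of a scattered set have adjacent stars in some copy. The tensors of a scattered set are therefore orthonormal. Each of them has last coordinate $3^{-K/2}$, so there are at most $3^K$ of them by Bessel's inequality.

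Consider a Horn domain contained in $\VV$. In each copy, the stars occurring in its models belong to pairwise nonadjacent vertices. Hence it contains at most $N^{(1-\gamma)K}$ of the $N^K$ models that have a star in every copy. At least $N^{\gamma K}\geq(mn)^{\gamma K/6}$ such domains are needed to cover $\VV$.
\end{proof}

\subsection{Implication Queries Alone}

Theorem~\ref{thm:strong} adds membership queries to the setting of \cite{bho}. We show that they are needed even for width two and the uniform distribution.

A \emph{local pseudorandom generator} is a family of maps $G\colon\{0,1\}^N\to\{0,1\}^{N^2}$ with two properties. Each output bit depends on $d$ input bits, for a constant $d$. Polynomial-size circuits distinguish the image of a random seed from a random string only with negligible advantage. The existence of such generators is a standard assumption, going back to \cite{goldreich}; see \cite{ak}. Any stretch $N^{1+\tau}$ with $\tau>0$ can be raised to $N^2$ by composition. Our proof combines an encoding in the style of Daniely and Vardi \cite{dv} with the idea, due to Angluin and Kharitonov \cite{akh}, of making queries on invalid encodings uninformative.

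\begin{theorem}\label{thm:hard}
Assume that local pseudorandom generators exist. Then there is no randomized algorithm that, given $m$, $\varepsilon$, and an implication oracle for a domain of size at most $m$ and width at most two, runs in time polynomial in $n$, $m$, and $1/\varepsilon$ and, with probability at least $2/3$, outputs a circuit computing an $\varepsilon$-strong approximation of $\hH$ under the uniform distribution.
\end{theorem}

\begin{proof}
Suppose that such an algorithm runs in time $(mn/\varepsilon)^a$ for an integer $a$. Put $c=8a+1$, and let $N$ be a large power of two. Constants below may depend on $c$ and $d$.

\emph{A pseudorandom table.} Split the output of $G$ into $N$ blocks $G_1,\dots,G_N$ of $N$ bits. For a seed $\sigma$ and $\mathbf{u}=(u_1,\dots,u_c)\in\{1,\dots,N\}^c$, let $f(\mathbf{u})$ be the first bit of $G_{u_c}(\cdots G_{u_1}(\sigma)\cdots)$. The table of all $N^c$ values of $f$ is pseudorandom. This is the hybrid argument of \cite{ggm}: replace the polynomially many applications of $G$ by random strings one at a time, starting from $\sigma$.

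The value $f(\mathbf{u})$ is computed along a complete $d$-ary tree of height $c$. A node at height $j\geq1$ has a \emph{label} $(u_j,i)$ and computes the $i$th bit of $G_{u_j}$ from its children. A leaf has a label $i$ and reads $\sigma_i$. The root has label $(u_c,1)$. The label of any other node is determined by that of its parent and, at height $j\geq1$, by $u_j$.

\emph{A Horn formula.} We first work with symbols that we call \emph{atoms}. For each $1\leq j\leq c$, take a group of $N$ \emph{selectors} $s_{j,u}$. For each node of the tree, take a group with one atom for each of its possible labels. For every atom $x$ in a group, take an atom $\bar x$. Let $\calR$ consist of
\begin{itemize}
\item the clauses that derive the label of the root from $s_{c,u}$, and the label of every other node from the label of its parent and, at height $j\geq1$, a selector $s_{j,u}$;
\item the clauses $x\to\bar y$ for distinct atoms $x,y$ of the same group;
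\item the clauses $\{x,\bar x\}\to\bot$.
\end{itemize}
This formula does not depend on $\sigma$. It has exactly one model $E(\mathbf{u})$ containing $s_{1,u_1},\dots,s_{c,u_c}$. This model consists of these selectors, the labels determined by $\mathbf{u}$, and the atoms $\bar x$ for all other $x$.

The \emph{colour} of an inner label $(u,i)$ is the $d$-ary Boolean function that computes the $i$th bit of $G_u$. The colour of a leaf label $i$ is $\sigma_i$. There is a constant number of ways $\kappa$ to assign a $d$-ary function to each inner node and a bit to each leaf. Let $T_\kappa$ consist of all $\bar x$ such that $x$ is a label of some node $p$ and its colour is not $\kappa(p)$. Then $T_\kappa\subseteq E(\mathbf{u})$ if and only if the labels determined by $\mathbf{u}$ have the colours $\kappa$. With new atoms $h_0,\dots,h_c$, obtain $\calH$ from $\calR$ by adding
\[T_\kappa\to h_0,\qquad \{h_{j-1},s_{j,u}\}\to h_j,\qquad h_c\to\bot\]
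for all $j$ and $u$, and for all $\kappa$ under which the tree evaluates to $1$.

Given only the table of $f$ and a set $I$ of atoms, we can find a model of $\calH$ containing $I$ or establish that there is none. Let $C=\calR(I\setminus\{h_0,\dots,h_c\})$.
\begin{enumerate}
\item If $\bot\in C$, there is no such model.
\item Otherwise, if $C$ contains a selector for every $j$, then $C=E(\mathbf{u})$ for some $\mathbf{u}$. If $f(\mathbf{u})=1$ or $I$ contains some $h_i$, there is no such model. If not, $C$ is one.
\item In the remaining case, let $j$ be the largest index for which $C$ contains no selector. If $h_i\in I$ for some $i\geq j$, there is no such model. If not, $C\cup\{h_0,\dots,h_{j-1}\}$ is one, whatever the seed.
\end{enumerate}

\emph{The domain.} Represent the atoms by disjoint bundles of variables, with $\log_2N$ variables for a selector and $N$ variables for any other atom. Let $\Phi$ consist of these variables and one more variable $o$. An atom is \emph{active} in $X$ if its bundle is contained in $X$. Let $\VV$ consist of all $X$ such that $o\in X$ or the active atoms of $X$ satisfy $\calH$. This is a union of two Horn domains with $n=O(N^3)$. As $\calH$ has $O(N^4)$ clauses, the size of $\VV$ is at most some $m=O(N^5)$ independent of $\sigma$.

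The table of $f$ suffices to answer an implication query $A\to B$. If $B\subseteq A$, the implication is valid. If $B\not\subseteq A\cup\{o\}$, we return $A\cup\{o\}$. Otherwise, $B\setminus A=\{o\}$, and the implication is valid if and only if no model of $\calH$ contains the active atoms of $A$. If the procedure above finds such a model, we return the union of $A$ with the bundles of its atoms.

\emph{The distinguisher.} Say that $X$ \emph{encodes} $\mathbf{u}$ if $o\notin X$ and the active atoms of $X$ are exactly $s_{1,u_1},\dots,s_{c,u_c}$. In this case, $o\in\hH(X)$ if and only if $f(\mathbf{u})=1$. A uniformly random $X$ encodes each $\mathbf{u}$ with the same probability, and it encodes some $\mathbf{u}$ with probability
\[\tfrac12\,(1-1/N)^{(N-1)c}\,(1-2^{-N})^{O(N^2)}\geq e^{-c}/3.\]

Given a table of $N^c$ bits, choose for each $\mathbf{u}$ a uniformly random $X_{\mathbf{u}}$ encoding it. Run the learner with $\varepsilon=e^{-c}/300$ for at most $(mn/\varepsilon)^a=O(N^{8a})$ steps, answering its queries from the table. Predict that the entry $\mathbf{u}$ is $1$ if and only if the output circuit puts $o$ into the closure of $X_{\mathbf{u}}$. Accept if at least nine tenths of the predictions are right. All this can be done by randomized circuits of size polynomial in $N$.

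If the table comes from a seed and the learner succeeds, the expected fraction of wrong predictions is at most $1/100$. By Markov's inequality, we accept with probability at least $\frac23\cdot\frac9{10}$. If the table is random, fix the sets $X_{\mathbf{u}}$. By Hoeffding's inequality, any given circuit leads to acceptance with probability at most $e^{-0.32N^c}$. The learner has only $2^{O(N^{8a})}$ possible outputs, and $c>8a$, so we accept with probability $o(1)$. This contradicts the pseudorandomness of the table.
\end{proof}

\section{Conclusion}

We have shown that closure under intersection is not needed for polynomial-time query learning of CNFs: it suffices that scattered sets of models have bounded size. For such domains, the closure operator of the Horn envelope can be learnt in time polynomial in the size of the domain, however many implications the envelope has. Under the assumption of Theorem~\ref{thm:hard}, this requires more than the questions of attribute exploration. It is enough that the expert also says whether a given combination of attributes occurs.

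Several questions remain open. For exact learning with disjunctions of Horn formulas, we have only placed the best exponent between $\Omega(\log w)$ and $O(w)$. We also do not know whether Corollary~\ref{cor:experts} extends to non-monotone combinations of Horn formulas. Finally, one may ask whether some other kind of hypothesis permits learning in time polynomial in $n$, in the size of the domain, and in the number of Horn domains needed to cover it. Such an algorithm would generalize both \cite{afp} and Bshouty's algorithm for functions with small CNF and DNF \cite{bshouty}.

\begin{thebibliography}{99}

\bibitem{angluin} D.~Angluin, Queries and concept learning, Machine Learning 2 (1988) 319--342.

\bibitem{afp} D.~Angluin, M.~Frazier, L.~Pitt, Learning conjunctions of Horn clauses, Machine Learning 9 (1992) 147--164.

\bibitem{akh} D.~Angluin, M.~Kharitonov, When won't membership queries help?, J. Comput. Syst. Sci. 50 (1995) 336--355.

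\bibitem{ak} B.~Applebaum, E.~Kachlon, Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error, in: Proc. FOCS, 2019.

\bibitem{blum} S.~Blum, R.~Koudijs, A.~Ozaki, S.~Touileb, Learning Horn envelopes via queries from language models, arXiv:2305.12143, 2023.

\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~K. Warmuth, Occam's razor, Inf. Process. Lett. 24 (1987) 377--380.

\bibitem{bho} D.~Borchmann, T.~Hanika, S.~Obiedkov, Probably approximately correct learning of Horn envelopes from queries, Discrete Appl. Math. 273 (2020) 30--42; arXiv:1807.06149.

\bibitem{bshouty} N.~H. Bshouty, Exact learning Boolean functions via the monotone theory, Inf. Comput. 123 (1995) 146--153.

\bibitem{dv} A.~Daniely, G.~Vardi, From local pseudorandom generators to hardness of learning, in: Proc. COLT, 2021.

\bibitem{eh} A.~Ehrenfeucht, D.~Haussler, Learning decision trees from random examples, Inf. Comput. 82 (1989) 231--246.

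\bibitem{eim} T.~Eiter, T.~Ibaraki, K.~Makino, Disjunctions of Horn theories and their cores, SIAM J. Comput. 31 (2001) 269--288.

\bibitem{fr} P.~Frankl, V.~R\"odl, Forbidden intersections, Trans. Amer. Math. Soc. 300 (1987) 259--286.

\bibitem{fgmp} M.~Frazier, S.~Goldman, N.~Mishra, L.~Pitt, Learning from a consistently ignorant teacher, in: Proc. COLT, 1994; J. Comput. Syst. Sci. 52 (1996).

\bibitem{gw} B.~Ganter, R.~Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

\bibitem{goldreich} O.~Goldreich, Candidate one-way functions based on expander graphs, ECCC TR00-090, 2000.

\bibitem{ggm} O.~Goldreich, S.~Goldwasser, S.~Micali, How to construct random functions, J. ACM 33 (1986) 792--807.

\bibitem{ho} M.~Hermo, A.~Ozaki, Exact learning: On the boundary between Horn and CNF, ACM Trans. Comput. Theory 12 (2020).

\bibitem{lovasz} L.~Lov\'asz, On the Shannon capacity of a graph, IEEE Trans. Inf. Theory 25 (1979) 1--7.

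\bibitem{yannakakis} M.~Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. Syst. Sci. 43 (1991) 441--466.

\end{thebibliography}

\end{document}
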